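\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiterX{\inner}[2]{\langle}{\rangle}{#1, #2}

\title{A Short Proof and a Correction for\\ Oracle-based Saddle Point Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to solve $\min_x\max_y f(x,y)$ is to move each variable, with a learning
rate $\eta$, toward an approximate best response to the other. The main theorem of
Akimoto (GECCO 2021) gives a linear convergence rate for this method. That theorem
is false as printed: under its hypotheses, the method can diverge for every
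$\eta>0$. We give a short proof of the corrected theorem, in which the function
class, the oracle and the algorithm are unchanged and one constant is replaced.
The proof applies a single consequence of Pythagoras' theorem twice. It gives the
printed rate for exact oracles, and also under the error bound that the original
proof implicitly uses. The corrected rate is attained on quadratic functions for
every learning rate, oracle precision and interaction strength.
\end{abstract}

\paragraph{Keywords.} Minimax Optimization, Best Response, Inexact Oracle, Linear Convergence

\section{Introduction}

This note concerns the min--max problem
\begin{equation}\label{eq:problem}
  \min_{x\in\R^m}\max_{y\in\R^n} f(x,y)
\end{equation}
for a smooth $f$ that is strongly convex in $x$ and strongly concave in $y$, either
everywhere or near a saddle point.

Among first-order approaches, simultaneous gradient descent--ascent converges
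linearly for small learning rates under standard smoothness assumptions
\cite{mescheder,liang}. Vasin et al.\ \cite[Section~3]{vasin} allow a relative
error in the gradients. For a $\mu$-strongly monotone, $L$-Lipschitz gradient
field, they show that the exact threshold for this error is $\mu/L$.

Best-response approaches instead solve a minimization problem for each player.
Relaxed and inexact versions go back at least to Ba\c{s}ar \cite{basar} and Li and
Ba\c{s}ar \cite{libasar}. Hofbauer and Sorin \cite{hs} use the duality gap as a
Lyapunov function in continuous time. Akimoto \cite{akimoto} uses a quadratic
approximation of this gap to state explicit global and local rates in discrete
time, when the best responses come from an approximate minimization oracle. The
global statement is the main theorem of \cite{akimoto} and is our subject.
Akimoto, Miyauchi and Maki \cite{amm} analyze the method again in a later
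article.\footnote{We describe \cite{amm} from memory. It measures oracle precision
in function values, tracks the exact gap under two-sided Hessian bounds, and
obtains a different rate. Its admissible precision already depends on the
interaction between $x$ and $y$, so we claim no priority for that qualitative
point.} We know of no other proof of the statement in \cite{akimoto}, and of no
published counterexample.

We make two contributions. The first is a short convergence proof. Put the saddle
point at the origin, and let $B(z)$ be the pair of exact best responses to
$z=(x,y)$. With the norm and the constants $\bar\sigma,\delta$ of \cite{akimoto},
we show that
\[
  \norm{az+bB(z)}\le\Big(\sqrt{a^2+b^2\bar\sigma^2}+\abs{b}\delta\Big)\norm{z}
  \qquad(a,b\in\R).
\]
The choice $(a,b)=(1-\eta,\eta)$ bounds the exact step, and the choice
$(a,b)=(1,-1)$ bounds the oracle error. Adding the two bounds gives the rate.

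The second is a correction. The printed theorem cannot be proved at its stated
strength, because its rate fails for every oracle precision $\bar\epsilon\in(0,1)$.
It becomes true when $\bar\epsilon$ is replaced in its formulas by
$\sqrt{\bar\epsilon}\,(\sqrt{1+\bar\sigma^2}+\delta)$. For $\delta=0$, and for the
local theorem, no smaller replacement is possible.

\section{Formulation}

\paragraph{Saddle Point.}
Let $f\in\mathcal C^2(\R^m\times\R^n,\R)$, with Hessian blocks
$H_{x,x},H_{x,y},H_{y,x},H_{y,y}$. We call $f$ \emph{strongly convex--concave} on a
set if $H_{x,x}\succeq\mu I$ and $H_{y,y}\preceq-\mu I$ there for some $\mu>0$.
A (local) \emph{saddle point} is a point $(x^*,y^*)$ such that $x^*$ (locally)
minimizes $f(\cdot,y^*)$ and $y^*$ (locally) maximizes $f(x^*,\cdot)$. We fix one
near which $f$ is strongly convex--concave, and \emph{translate it to the origin}.
A star on a matrix means evaluation at this point.

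\paragraph{Suboptimality Error.}
Following \cite{akimoto}, define the positive definite matrices
\[
  G^*_{x,x}=H^*_{x,x}+H^*_{x,y}(-H^*_{y,y})^{-1}H^*_{y,x},\qquad
  G^*_{y,y}=-H^*_{y,y}+H^*_{y,x}(H^*_{x,x})^{-1}H^*_{x,y}.
\]
We give $\R^m$ the inner product $\inner{x}{x'}=x^\T G^*_{x,x}x'$, give $\R^n$ the
inner product $\inner{y}{y'}=y^\T G^*_{y,y}y'$, and give $\R^m\times\R^n$ their
sum. The symbol $\norm{\cdot}$ always denotes the resulting vector and operator
norms. The progress measure of \cite{akimoto} is then
\[
  \tilde G(z)=\norm{z}^2/2,\qquad z=(x,y).
\]

\paragraph{Function Class.}
Put
\[
  P=-H_{x,x}^{-1}H_{x,y},\qquad Q=-H_{y,y}^{-1}H_{y,x},\qquad
  \bar\sigma=\norm{P^*}.
\]
For $\delta\in[0,1)$, let $\mathcal F_\delta$ consist of the globally strongly
convex--concave $f$ for which
\begin{equation}\label{eq:delta}
  \norm{P(x,y)-P^*}\le\delta\quad\text{and}\quad\norm{Q(x,y)-Q^*}\le\delta
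  \qquad\text{for all }(x,y).
\end{equation}
The operator norm of $X:\R^n\to\R^m$ is the greatest singular value of
$(G^*_{x,x})^{1/2}X(G^*_{y,y})^{-1/2}$, and similarly in the other direction. So
$\bar\sigma$, $\delta$ and the function class are exactly those of \cite{akimoto}.

\paragraph{Best Response.}
For $f\in\mathcal F_\delta$, strong convexity gives a unique minimizer $\hat x(y)$
of $f(\cdot,y)$ and a unique minimizer $\hat y(x)$ of $-f(x,\cdot)$. We write
$B(z)=(\hat x(y),\hat y(x))$, so that $B(0)=0$.

\section{Algorithm}

\paragraph{Approximate Minimization Oracle.}
An oracle with precision $\epsilon\in[0,1)$ and radius $r\in(0,\infty]$ receives a
function $g$ and a starting point $u$. If $\hat u$ is the minimizer of $g$ on
$\{v:\norm{v-u}\le r\}$, the oracle returns a point $u'$ with
\begin{equation}\label{eq:oracle}
  \norm{u'-\hat u}^2\le\epsilon\,\norm{u-\hat u}^2 .
\end{equation}

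\paragraph{Oracle-based Saddle Point Optimization.}
At $z_t=(x_t,y_t)$, an oracle with parameters $(\epsilon_x,r_x)$ is applied to
$f(\cdot,y_t)$ from $x_t$, and an oracle with parameters $(\epsilon_y,r_y)$ is
applied to $-f(x_t,\cdot)$ from $y_t$. If $z_t'=(x_t',y_t')$ is the pair of
outputs, the next iterate is
\begin{equation}\label{eq:algo}
  z_{t+1}=(1-\eta)z_t+\eta z_t',\qquad\eta>0 .
\end{equation}
We set $\bar\epsilon=\max(\epsilon_x,\epsilon_y)$.

\section{Convergence Analysis}

We state the global and local results and then compare them with \cite{akimoto}.
The proofs are in Appendix~\ref{app}. Beyond linear algebra, they use only the
implicit function theorem and the mean value inequality.

\subsection{Global Linear Convergence}

\begin{theorem}\label{thm:global}
Let $f\in\mathcal F_\delta$, and run \eqref{eq:algo} from any $z_0$ with
$r_x=r_y=\infty$. Assume one of the following.
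\begin{itemize}
\item[(a)] The oracles satisfy \eqref{eq:oracle}, and
  $\kappa:=\sqrt{\bar\epsilon}\,\big(\sqrt{1+\bar\sigma^2}+\delta\big)$.
\item[(b)] The outputs satisfy $\norm{z_t'-B(z_t)}\le\kappa\norm{z_t}$ for all $t$,
  for some $\kappa\ge0$.
\end{itemize}
Then, for all $t\geq 0$,
\begin{equation}\label{eq:rate}
  \tilde G(z_t)\le\gamma^{2t}\,\tilde G(z_0),\qquad
  \gamma=\sqrt{(1-\eta)^2+\eta^2\bar\sigma^2}+\eta(\kappa+\delta).
\end{equation}
Moreover, $\gamma<1$ whenever
\begin{equation}\label{eq:condition}
  \kappa<1-\delta\qquad\text{and}\qquad
  \eta<\bar\eta:=\frac{2(1-(\kappa+\delta))}{1+\bar\sigma^2-(\kappa+\delta)^2}.
\end{equation}
\end{theorem}

The theorem printed in \cite[Section~4.1]{akimoto} assumes \eqref{eq:oracle} and
claims that \eqref{eq:condition} implies \eqref{eq:rate} with
$\kappa=\bar\epsilon$. For exact oracles, this claim is case~(a). For inexact
oracles, its formulas hold unchanged in case~(b) with $\kappa=\bar\epsilon$, but
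they do not follow from \eqref{eq:oracle}; see Section~\ref{sec:discussion}.

\subsection{Local Linear Convergence}

Near the saddle point, assumption \eqref{eq:delta} can be dropped.

\begin{theorem}\label{thm:local}
Let $f\in\mathcal C^2$ be strongly convex--concave near the local saddle point $0$,
and let the oracles satisfy \eqref{eq:oracle}. Put
\[
  \kappa=\sqrt{\bar\epsilon(1+\bar\sigma^2)},\qquad
  \bar\gamma=\sqrt{(1-\eta)^2+\eta^2\bar\sigma^2}+\eta\kappa,
\]
and assume \eqref{eq:condition} with $\delta=0$. Then $\bar\gamma<1$, and there is
$\bar r>0$ with the following property. For all $\gamma\in(\bar\gamma,1)$ and
$r_x,r_y\in(0,\bar r)$, there is a neighborhood $U$ of $0$ such that
$\tilde G(z_t)\le\gamma^{2t}\tilde G(z_0)$ for all $z_0\in U$ and all $t\ge0$.
\end{theorem}

The local theorem of \cite[Section~4.2]{akimoto} likewise has $\bar\epsilon$ in
place of $\kappa$.

\subsection{Discussion}\label{sec:discussion}

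\paragraph{Tightness.}
The next result shows that the correction is forced. Here $\abs{\cdot}$ is the
Euclidean norm.

\begin{proposition}\label{prop:tight}
Let $\sigma\ge0$, $\epsilon\in[0,1)$ and $\eta>0$. The function
\[
  f(x,y)=\abs{x}^2/2+\sigma x^\T y-\abs{y}^2/2\qquad(x,y\in\R^2)
\]
belongs to $\mathcal F_0$ and has $\bar\sigma=\sigma$. For $r_x=r_y=\infty$, there
are oracles of precision $\epsilon$ and arbitrarily small $z_0\ne0$ such that
\[
  \norm{z_{t+1}}=\Big(\sqrt{(1-\eta)^2+\eta^2\sigma^2}
  +\eta\sqrt{\epsilon(1+\sigma^2)}\Big)\norm{z_t}\qquad\text{for all }t .
\]
\end{proposition}

Since $\sqrt{\epsilon(1+\sigma^2)}>\epsilon$ for $0<\epsilon<1$, the printed global
rate fails at every positive precision. Finite radii do not affect the first step
when $z_0$ is small, so the printed local rate fails too, and $\bar\gamma$ in
Theorem~\ref{thm:local} cannot be lowered. If $\epsilon(1+\sigma^2)\ge1$, the
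factor above exceeds $\abs{1-\eta}+\eta\ge1$. Thus, on $\mathcal F_0$, some learning
rate guarantees convergence for given $\bar\epsilon$ and $\bar\sigma$ if and only
if $\bar\epsilon(1+\bar\sigma^2)<1$.

This $f$ is a test function of \cite{akimoto}. On it, \eqref{eq:algo} is gradient
descent--ascent with relative error $\sqrt\epsilon$, and our threshold is the
threshold $\mu/L$ of \cite{vasin}. The error there is bounded for the two players
jointly, whereas \eqref{eq:oracle} must hold for each player separately.

\paragraph{A Divergent Example.}
Take $\sigma=2$ and $\epsilon=1/4$. The printed theorem promises convergence for
all $\eta<24/79$. At $x_0=(1,0)$, $y_0=(0,1)$, the best responses are $(0,-2)$ and
$(2,0)$. The outputs $x_0'=(1,-5/2)$ and $y_0'=(5/2,1)$ reduce each squared
Euclidean distance to the best response from $5$ to $5/4$, so they satisfy
\eqref{eq:oracle}. However,
\[
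  x_1=(1,-5\eta/2),\qquad y_1=(5\eta/2,1),\qquad
  \tilde G(z_1)=(1+25\eta^2/4)\,\tilde G(z_0).
\]
Appendix~\ref{app:tight} gives one fixed oracle that repeats this growth at every
step, for every $\eta>0$.

\paragraph{Comparison with the Original Proof.}
The proof in \cite{akimoto} represents the error of the $x$-oracle by a rank-one
matrix $E_x$, and two slips occur there. First, the norm of $E_x$ is a ratio of
distances, not of squared distances, so its bound is $\sqrt{\epsilon_x}$. Second,
$E_x$ is defined by its action on $x_t-\hat x(y_t)$ but is later applied to
$x_t-x^*$. The same happens for $y$. In effect, that proof uses hypothesis~(b) with
$\kappa=\bar\epsilon$.

We keep from \cite{akimoto} the choice of norm, the use of the implicit function
theorem, and the separation of the linearized step from the two errors. Our
identity \eqref{eq:adjoint} is equivalent to a matrix square root identity stated
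there without proof. The simplification comes from reading it as an orthogonality
relation, a familiar use of skew-symmetry in game dynamics \cite{balduzzi}. The
argument then needs no matrix square roots, no rank-one error matrices, no block
recursion and no eigenvalue computation. The inequality that controls the exact
step also supplies the missing estimate of the oracle error.

\section{Summary and Final Remarks}

In the norm defined by $\tilde G$, the linearized best response is orthogonal to
the current point. This fact yields the global and local linear convergence of
\eqref{eq:algo}, with a corrected dependence on the oracle precision. The formulas
of \cite{akimoto} for exact oracles are unaffected, as is its conclusion that
$\eta=1$ can fail.

The corrected constants are optimal for $\delta=0$ and in the local theorem. We do
not claim that the global constants are optimal when $\delta>0$.

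\appendix
\section{Proofs}\label{app}

Both theorems rest on the following inequality.

\begin{lemma}\label{lem:key}
For $f\in\mathcal F_\delta$, every $z$, and all $a,b\in\R$,
\begin{equation}\label{eq:key}
  \norm{az+bB(z)}\le\Big(\sqrt{a^2+b^2\bar\sigma^2}+\abs{b}\delta\Big)\norm{z}.
\end{equation}
\end{lemma}

\begin{proof}
Write $A=H^*_{x,x}$, $C=-H^*_{y,y}$ and $D=H^*_{x,y}$, so that $P^*=-A^{-1}D$ and
$Q^*=C^{-1}D^\T$. Multiplying out,
\begin{equation}\label{eq:adjoint}
  -G^*_{x,x}P^*=D+DC^{-1}D^\T A^{-1}D=(Q^*)^\T G^*_{y,y}.
\end{equation}
That is, $\inner{x}{P^*y}=-\inner{Q^*x}{y}$ for all $x,y$, and in particular
$\norm{Q^*}=\norm{P^*}=\bar\sigma$. Hence $Sz:=(P^*y,Q^*x)$ is orthogonal to $z$ and
has norm at most $\bar\sigma\norm{z}$. By Pythagoras' theorem,
\begin{equation}\label{eq:pyth}
  \norm{az+bSz}\le\sqrt{a^2+b^2\bar\sigma^2}\,\norm{z}.
\end{equation}

The implicit function theorem, applied to $\nabla_xf(\hat x(y),y)=0$, shows that
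$\hat x$ is $\mathcal C^1$ with Jacobian $P(\hat x(y),y)$. So $\hat x(y)-P^*y$
vanishes at $0$ and, by \eqref{eq:delta}, has a Jacobian of norm at most $\delta$.
The mean value inequality gives $\norm{\hat x(y)-P^*y}\le\delta\norm{y}$. In the
same way, $\norm{\hat y(x)-Q^*x}\le\delta\norm{x}$. Therefore
\begin{equation}\label{eq:remainder}
  \norm{B(z)-Sz}\le\delta\norm{z},
\end{equation}
and \eqref{eq:key} follows from \eqref{eq:pyth} and the triangle inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}

In case~(a), add the two oracle inequalities and use \eqref{eq:key} with
$(a,b)=(1,-1)$:
\begin{equation}\label{eq:error}
  \norm{z_t'-B(z_t)}\le\sqrt{\bar\epsilon}\,\norm{z_t-B(z_t)}
  \le\sqrt{\bar\epsilon}\,\big(\sqrt{1+\bar\sigma^2}+\delta\big)\norm{z_t}.
\end{equation}
So (b) holds in either case. Now use \eqref{eq:key} with $(a,b)=(1-\eta,\eta)$:
\begin{equation}\label{eq:step}
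  \norm{z_{t+1}}\le\norm{(1-\eta)z_t+\eta B(z_t)}+\eta\norm{z_t'-B(z_t)}
  \le\gamma\norm{z_t}.
\end{equation}
Iterating and squaring gives \eqref{eq:rate}.

Finally, assume \eqref{eq:condition} and put $c=\kappa+\delta<1$. Then
$\eta<\bar\eta\le2/(1+c)$, so $1-\eta c>0$. Also,
\[
  (1-\eta c)^2-\big((1-\eta)^2+\eta^2\bar\sigma^2\big)
  =\eta\,(1+\bar\sigma^2-c^2)(\bar\eta-\eta)>0 .
\]
Thus $\sqrt{(1-\eta)^2+\eta^2\bar\sigma^2}<1-\eta c$, which says that $\gamma<1$.
\qed

\subsection{Proof of Theorem~\ref{thm:local}}

The last computation, with $c=\kappa$, gives $\bar\gamma<1$. Choose $\bar r$ so that
$f$ is strongly convex--concave on $\{\norm{x}<2\bar r\}\times\{\norm{y}<2\bar r\}$.
Since $\nabla f(0)=0$, the implicit function theorem gives $\mathcal C^1$ solutions
of $\nabla_xf(\hat x(y),y)=0$ and $\nabla_yf(x,\hat y(x))=0$ near $0$, such that
$B(z):=(\hat x(y),\hat y(x))$ satisfies $B(z)=Sz+o(\norm{z})$.

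Given $\gamma$, $r_x$ and $r_y$, define $\delta>0$ by
$\gamma=\bar\gamma+\eta\delta(1+\sqrt{\bar\epsilon})$. Take a ball $U$ about $0$, of
radius less than $\bar r$, on which \eqref{eq:remainder} holds and
$\norm{B(z)-z}\le\min(r_x,r_y)$.

Let $z_t\in U$. The function $f(\cdot,y_t)$ is strongly convex on the ball of radius
$r_x$ about $x_t$, and this ball contains its critical point $\hat x(y_t)$. So
$\hat x(y_t)$ is the minimizer appearing in \eqref{eq:oracle}, and likewise for
$\hat y(x_t)$. Inequality \eqref{eq:pyth} involves only the Hessian at $0$, so
\eqref{eq:key} holds at $z_t$. Hence \eqref{eq:error} and \eqref{eq:step} apply and
give $\norm{z_{t+1}}\le\gamma\norm{z_t}$. In particular $z_{t+1}\in U$, and the
theorem follows by induction. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

Here $G^*_{x,x}=G^*_{y,y}=(1+\sigma^2)I$, $P=-\sigma I$ and $Q=\sigma I$. Thus
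$f\in\mathcal F_0$, $\bar\sigma=\sigma$ and $B(x,y)=(-\sigma y,\sigma x)$. Identify
$\R^2$ with $\mathbb C$, fix $\omega\in\mathbb C$ with $\abs{\omega}=1$, and let
both oracles return
\[
  u'=\hat u+\sqrt\epsilon\,\omega\,(u-\hat u).
\]
This satisfies \eqref{eq:oracle} with equality. If $y_t=ix_t$, then
$B(z_t)=-i\sigma z_t$, and so
\[
  z_{t+1}=\Big[(1-\eta-i\eta\sigma)+\eta\sqrt\epsilon\,\omega\,(1+i\sigma)\Big]z_t .
\]
The relation $y=ix$ is therefore preserved. Start from any $z_0=(x_0,ix_0)\ne0$, and
choose $\omega$ so that the two summands in the bracket have the same argument (any
$\omega$ will do if one of them vanishes). Their moduli then add, which gives the
stated factor. \qed

\medskip
For $\sigma=2$, $\epsilon=1/4$ and the fixed choice $\omega=-i$, the bracket equals
$1-5i\eta/2$. Hence $\tilde G(z_t)=(1+25\eta^2/4)^t\,\tilde G(z_0)$ for every
$\eta>0$. This is the divergent example of Section~\ref{sec:discussion}.

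\end{document}
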